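\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Exponential Lower Bounds for Optimal Planning by Fixed-Grid Expansive Space Trees in State-Cost Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves lower bounds on the running time of AO-EST, the planner of Hauser and Zhou that grows an expansive space tree in state-cost space. An idealized analysis gives it an expected time of $O(\eps^{-2}\ln\ln\eps^{-1})$ to come within $\eps$ of the optimal cost. We analyze the planner as implemented, with density estimated on fixed grids, for a start that lies off the cell walls and obstacles. Consider any problem with at least three continuous control inputs whose cost grows quadratically about an optimal control that initially changes at a nonzero rate. When it prunes by cost alone, AO-EST needs $\exp(\Omega(\eps^{-1}\ln\eps^{-1}))$ iterations with probability tending to one. If the cost-to-go is Lipschitz near the start, it needs $\exp(\Omega(\eps^{-1/2}\ln\eps^{-1}))$ iterations under every restart rule and every admissible heuristic, including the exact one. Both bounds are attained, up to the constant in the exponent, on a linear-quadratic example with axis-aligned grids. Stretched-exponential bounds hold for one or two inputs, and for the shortest path in an empty square.
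\end{abstract}

\section{Introduction}

Optimal kinodynamic planning without a steering function is attractive because it asks for nothing more than a simulator. The AO-$x$ method of Hauser and Zhou~\cite{HZ} achieves it by appending the accumulated cost to the state and running a feasible planner $x$ under a decreasing cost bound. For the Expansive Space Tree (EST) of~\cite{HKLR}, they derive an expected time of $O(\eps^{-2}\ln\ln\eps^{-1})$ to reach suboptimality $\eps$, and AO-EST is also the most consistent planner in their experiments. The derivation assumes, among other things, an expansive space and a sampler that is uniform on the reachable set of the tree. The implementation approximates this sampler by counting nodes in grid cells.

This paper shows that the implemented planner is exponentially slower than the idealized bound, and that on a broad class of problems neither better pruning nor a better choice among cells can make it polynomial. Let $T_\eps$ be the number of iterations needed to reach suboptimality $\eps$, and let $m$ be the number of control inputs. We call a problem \emph{curved} if its cost grows quadratically about an optimal control that initially changes at a nonzero rate. Table~\ref{tab} gives the bounds, which hold on every curved problem under mild conditions at the start.

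\begin{table}[h]
\centering
\caption{Lower bounds on $\ln T_\eps$ for curved problems and fixed grids, up to constant factors (Corollary~\ref{cor:main})}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|ccc}
 & $m=1$ & $m=2$ & $m\ge3$\\ \hline
One tree, pruned by cost alone & $\eps^{-3/4}$ & $\eps^{-1}(\ln\eps^{-1})^{-1/2}$ & $\eps^{-1}\ln\eps^{-1}$\\
Any admissible heuristic, any restarts & $\eps^{-1/4}$ & $\eps^{-1/2}(\ln\eps^{-1})^{-1/2}$ & $\eps^{-1/2}\ln\eps^{-1}$
\end{tabular}
\end{table}

The cause is that the planner cannot tell apart the nodes that share the root's cells. Whenever it spends effort on the few that are nearly optimal, it spends equal effort on each of the others, and the others multiply. After $n$ iterations a node near the root has received only $O(\ln^2 n)$ children in expectation within these cells. A near-optimal trajectory requires each node to receive a number of children that is a power of $1/\eps$.

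The last column of the table is tight. On an obstacle-free linear-quadratic problem with axis-aligned grids, we prove that AO-EST without a heuristic has $\ln T_\eps=\Theta(\eps^{-1}\ln\eps^{-1})$. Its suboptimality after $n$ iterations is therefore of order $\ln\ln n/\ln n$. Discarding the tree at suitable intervals reduces $\ln T_\eps$ to $\Theta(\eps^{-1/2}\ln\eps^{-1})$, a bound that blind random shooting also meets. Finally, slow convergence is not confined to curved problems: for a straight-line path in an empty square, the median of $T_\eps$ is $\exp(\Omega(\eps^{-1/4}))$ when no heuristic is used.

\section{Background and Related Work}

EST~\cite{HKLR} and RRT~\cite{LK} find feasible trajectories by simulating controls from nodes of a tree. Karaman and Frazzoli~\cite{KF} showed that geometric RRT is not asymptotically optimal, by an argument about the branches of the root, and obtained optimal planners by using a steering function. AO-$x$~\cite{HZ} avoids steering but assumes that $x$ is ``well-behaved.'' Kleinbort et al.~\cite{K+} pointed out that this had not been verified for RRT or EST. They proved directly that single-tree AO-RRT approximates any robust trajectory, with a failure probability that decays exponentially for each fixed accuracy. Their proof uses nearest-neighbor selection and does not cover EST.

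The closest earlier results concern the simplification of EST that picks a node uniformly from the whole tree. Papadopoulos et al.~\cite{PKP} proved it asymptotically optimal and bounded its convergence rate in the absence of pruning. Li et al.~\cite{LLB} also proved it asymptotically optimal, and showed that it approaches a reference trajectory impractically slowly. For that rule a given node is chosen with probability $1/i$ at step $i$, and so about $\ln n$ times in $n$ steps. The observation that uniform selection starves individual nodes is thus due to these authors. Density weighting, the cost coordinate, and heuristic pruning might each be expected to cure this, and we know of no earlier lower bound that allows for them. Our bounds allow for all three, count every near-optimal trajectory the tree might contain, and for $m\ge3$ determine the order of $\ln T_\eps$.

Other control-sampling planners compare the costs of nearby nodes. Examples are SST~\cite{LLB} and the dispersive tree search of Deshpande and How~\cite{DH}, who also show that covering all trajectories regardless of cost takes a tree exponential in the horizon. Such planners, like AO-RRT, lie outside the class for which we prove exponential bounds.

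Our weight argument is the additive martingale of branching random walks~\cite{Kin,Big}. Measuring a growing tree by a branching-process clock is standard for random recursive trees~\cite{Pit}, and the height of RRT is studied in~\cite{AD}. The value of restarting randomized search is also classical~\cite{LSZ}.

\section{Theoretical Formulation}

This section proves a lower bound for any planner that treats the nodes near the root alike. Section~\ref{sec:impl} applies it to AO-EST.

\subsection{Terminology}

A problem has a start $x_I$, a goal set $G\not\ni x_I$, a free space $F$, and dynamics $y'=D(y,u)$ with $D$ bounded. Controls range over a compact set $U\subset\mathbb R^m$ of positive volume. A \emph{solution} is a trajectory in $F$ from $x_I$ to $G$. A solution of duration $t_f$ has cost
\[
C(y)=\int_0^{t_f}L(y(t),u(t))\,dt+\Phi(y(t_f)),\qquad 0\le L\le L_{\max},\quad\Phi\ge0 .
\]
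The optimal cost is $C^*>0$, and $V(x)$ is the optimal cost-to-go. A solution is \emph{$\eps$-optimal} if its cost is at most $C^*+\eps$.

An \emph{extension} $\omega=(u,\tau)\in U\times[0,1]$ applies the constant control $u$ for time $\tau$; the time unit is the longest allowed step. Let $\nu$ be the uniform distribution on extensions. A \emph{node} $v$ is a finite sequence of extensions, the root being the empty sequence, and $v\omega$ denotes a child of $v$. The \emph{age} $t(v)$ is the total duration of $v$. Each node ends at a point $z=(x,c)$ of state-cost space, where $c$ is the integral of $L$.

A planner starts with the root, and in each iteration creates at most one child of an existing node. Let $T_\eps$ be the first iteration that creates an $\eps$-optimal solution. We regard the planner as halted after $T_\eps$. We write $P_i$ and $E_i$ for probability and expectation given the history before iteration $i$.

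\begin{defn}\label{def:curved}
A problem is \emph{curved} if there are constants $a,b,\eps_0>0$, a time $r_0\in(0,1]$, and a continuous $u^*:[0,r_0]\to\mathbb R^m$ such that
\begin{equation}\label{eq:turn}
|u^*(t)-u^*(t')|\ge b|t-t'|\qquad\text{for all }t,t'\in[0,r_0],
\end{equation}
and every $\eps_0$-optimal solution lasts at least $r_0$ and satisfies
\begin{equation}\label{eq:growth}
C(y)-C^*\ge a\int_0^{r_0}|u(t)-u^*(t)|^2\,dt .
\end{equation}
\end{defn}

Condition~\eqref{eq:turn} holds for small $r_0$ if the optimal control is $C^1$ with nonzero derivative at time $0$. Condition~\eqref{eq:growth} is the usual quadratic growth condition. It follows from strong convexity, for example, when the dynamics are linear, $F$ and $U$ are convex, $L-a|u|^2$ is convex, $\Phi=0$, and the goal is that a clock variable reach a given horizon.

\begin{defn}\label{def:lu}
Let $0<s\le r\le1$ and $\kappa\ge1$. A planner is \emph{$(r,s,\kappa)$-uniform} if there are numbers $\lambda_i\in[0,1]$, each determined by the history before iteration $i$, with the following property. For every $i\le T_\eps$, every node $v$ created before iteration $i$, and every measurable set $S$ of extensions,
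\begin{alignat}{2}
P_i(\text{some }v\omega\text{ with }\omega\in S\text{ is created})&\le\kappa\lambda_i\nu(S)&\qquad&\text{if }t(v)+\tau\le r\text{ on }S,\label{eq:U1}\\
P_i(\text{some }v\omega\text{ with }\omega\in S\text{ is created})&\ge\lambda_i\nu(S)&&\text{if }t(v)+\tau\le s\text{ on }S.\label{eq:U2}
\end{alignat}
We set $\lambda_i=0$ for $i>T_\eps$, and call $\Lambda_n=\sum_{i\le n}\lambda_i$ the \emph{effort} after $n$ iterations.
\end{defn}

Thus no node up to age $r$ is favored by more than a factor $\kappa$, and no node up to age $s$ is pruned. Nodes of age between $s$ and $r$ may be pruned by any rule. Nothing is assumed about how older nodes are generated.

\subsection{Effort grows polylogarithmically}

The first lemma shows that effort of order $j^2$ creates $2^j$ nodes, each of which uses up an iteration.

\begin{lemma}\label{lem:growth}
Consider an $(r,s,\kappa)$-uniform planner, a number $0<s'\le s$, and an integer $j\ge1$. Let $\sigma\le\infty$ be the first iteration by which $2^j$ nodes of age at most $s'$ have been created, counting the root. Then
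\[
E\exp\!\big(s'\Lambda_\sigma/(2j)\big)\le e^j,\qquad\text{and so}\qquad P(\Lambda_\sigma\ge4j^2/s')\le e^{-j}.
\]
In particular, for every $n<2^j$,
\begin{equation}\label{eq:effort}
P(\Lambda_n\ge4j^2/s)\le e^{-j}\qquad\text{and}\qquad E\Lambda_n\le2j^2/s .
\end{equation}
\end{lemma}

\begin{proof}
Divide the run into stages $l=0,\dots,j-1$. Stage $l$ begins with a set $Z_l$ of $2^l$ nodes of age at most $ls'/j$, where $Z_0$ holds the root. An iteration of this stage is a \emph{success} if it extends a member of $Z_l$ by a duration of at most $s'/j$. The stage ends after $2^l$ successes, and $Z_{l+1}$ consists of $Z_l$ and these children.

By~\eqref{eq:U2}, a success has conditional probability $q_i\ge\lambda_i2^ls'/j$. Give each success in stage $l$ a score of $2^{-l}$, and let $Y_i\le j$ be the total score after iteration $i$. Since $1-e^{-\xi}\ge\xi/2$ on $[0,1]$,
\[
E_i\,e^{-(Y_i-Y_{i-1})}=1-q_i\big(1-e^{-2^{-l}}\big)\le\exp\!\big(-\lambda_is'/(2j)\big).
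\]
Hence $\exp(s'\Lambda_i/(2j)-Y_i)$, stopped when the last stage ends, is a supermartingale with initial value $1$. The last stage ends no earlier than $\sigma$, so Fatou's lemma gives the first claim. The remaining claims follow from the Markov and Jensen inequalities and from $\sigma\ge2^j-1$.
\end{proof}

The second lemma limits what a given effort can produce.

\begin{lemma}\label{lem:weight}
Let $\mathcal N$ be a set of nodes that contains the root and is closed under taking ancestors. Suppose the inequality in~\eqref{eq:U1} holds whenever $v\omega\in\mathcal N$ for all $\omega\in S$. Let $w>0$ be a function on $\mathcal N$ that equals $1$ at the root and satisfies
\[
\int_{\{\omega\,:\,v\omega\in\mathcal N\}}w(v\omega)\,\nu(d\omega)\le\varphi\,w(v)\qquad\text{for all }v\in\mathcal N .
\]
Let $W_n$ be the total weight of the nodes of $\mathcal N$ created by iteration $n$, including deleted ones. Then $P(W_n\ge\xi e^{\kappa\varphi\Lambda_n})\le1/\xi$ for all $\xi>0$.
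\end{lemma}

\begin{proof}
Summing~\eqref{eq:U1} over parents gives $E_iW_i\le(1+\kappa\varphi\lambda_i)W_{i-1}$. So $W_ie^{-\kappa\varphi\Lambda_i}$ is a nonnegative supermartingale with initial value $1$, and Markov's inequality applies.
\end{proof}

\subsection{Lower bound for curved problems}

For a node $v$ of age at most $r_0$, with control $u(\cdot)$, define its \emph{loss}
\[
e(v)=a\int_0^{t(v)}|u(t)-u^*(t)|^2\,dt,
\]
and put $\gamma=ab^2/12$.

\begin{lemma}\label{lem:loss}
In a curved problem the following hold.
\begin{enumerate}
\item[(a)] If $\omega=(u,\tau)$ and $t(v)+\tau\le r_0$, then
$e(v\omega)-e(v)\ge a\tau|u-\bar u|^2+\gamma\tau^3$,
where $\bar u$ is the mean of $u^*$ over $[t(v),t(v)+\tau]$.
\item[(b)] If $\eps\le\eps_0$, $r\le r_0$ and $\gamma r^3>8\eps$, then every node that is an $\eps$-optimal solution has a prefix $v$ with $r/2\le t(v)\le r$ and $e(v)\le\eps$.
\end{enumerate}
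\end{lemma}

\begin{proof}
For a constant $u$ and an interval $I\subseteq[0,r_0]$ of length $\tau$,
\[
\int_I|u-u^*|^2=\tau|u-\bar u|^2+\frac1{2\tau}\int_I\!\int_I|u^*(t)-u^*(t')|^2\,dt\,dt' .
\]
By~\eqref{eq:turn} the last term is at least $b^2\tau^3/12$, which proves (a). If no prefix had age in $[r/2,r]$, the control would be constant on that interval. The same identity and~\eqref{eq:growth} would then give $\eps\ge\gamma r^3/8$, a contradiction. The bound $e(v)\le\eps$ is immediate from~\eqref{eq:growth}.
\end{proof}

We can now state the main result. Let
\[
f_1(\rho)=\rho^{-1/4},\qquad f_2(\rho)=(\ln\rho)^{-1/2},\qquad f_m(\rho)=\ln\rho\quad(m\ge3).
\]

\begin{theorem}\label{thm:main}
For a curved problem and $\kappa\ge1$, there are constants $\delta,J_0>0$, depending only on $a,b,U,\kappa$, such that the following holds. Let $\eps\le\eps_0$ and $r\le r_0$, suppose $J:=\sqrt{r^3/\eps}\ge J_0$, and put
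\[
\Psi=\delta\,J\,f_m(r/\eps).
\]
Then for every $(r,s,\kappa)$-uniform planner and every integer $1\le j\le\Psi\sqrt{s/\eps}$,
\[
P(T_\eps<2^j)\le e^{-j}+e^{-\Psi}.
\]
\end{theorem}

\begin{proof}
Let $\rho=r/\eps$, so that $\rho\ge J^2$. Choose $J_0$ with $J_0^2>\max(e,8/\gamma)$. Put $B=\max_{\eta\ge0}(7\eta-\gamma\eta^3)$ and
\[
\ell=\begin{cases}1,&m\le2,\\(\ln\rho)/(2B),&m\ge3,\end{cases}
\qquad\Delta=J\ell,\qquad\theta=\Delta/\eps,\qquad\mu=6\Delta/r .
\]
We apply Lemma~\ref{lem:weight} to the nodes of age at most $r$, with a weight that rewards age and penalizes loss:
\[
w(v)=\exp\big(\mu\,t(v)-\theta\,e(v)\big).
\]

First we bound $\varphi$. By comparison with a Gaussian integral, the average of $\exp(-\theta a\tau|u-\bar u|^2)$ over $u\in U$ is at most $A_0\min(1,(\theta\tau)^{-m/2})$, where $A_0$ depends only on $a$ and $U$. Use Lemma~\ref{lem:loss}(a) and substitute $\xi=\theta\tau$. Since $\mu/\theta=6/\rho$ and $\theta^2=\ell^2\rho^3$, we may take
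\[
\varphi=\frac{A_0}{\theta}\int_0^\infty\exp\!\Big(\frac{6\xi}{\rho}-\frac{\gamma\xi^3}{\ell^2\rho^3}\Big)\min(1,\xi^{-m/2})\,d\xi .
\]
For $\xi\le\rho$ the exponent is at most $6$. For all $\xi$, writing $\eta=\xi/(\ell\rho)$, it equals $\ell(6\eta-\gamma\eta^3)\le B\ell-\xi/\rho$. Splitting the integral at $\rho$ gives
\[
\theta\varphi\le A_0\Big(e^6\int_0^\rho\min(1,\xi^{-m/2})\,d\xi+e^{B\ell}\rho^{1-m/2}\Big)\le A_1g .
\]
Here $A_1$ is a constant, and $g$ equals $\sqrt\rho$, $\ln\rho$, or $1$ according as $m=1$, $m=2$, or $m\ge3$. The last case uses $e^{B\ell}=\sqrt\rho$.

In each case $g\ge1$, and $\Delta/\sqrt g$ is a constant multiple of $Jf_m(\rho)$. We may therefore fix $\delta$ so that
\[
\Psi\le\Delta\qquad\text{and}\qquad4\kappa A_1g\,\Psi^2\le\Delta^2 .
\]
Since $j^2/s\le\Psi^2/\eps$ and $\varphi\le A_1g\eps/\Delta$, it follows that
\begin{equation}\label{eq:budget}
\kappa\varphi\cdot4j^2/s\le\Delta .
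\end{equation}

Now let $n=2^j-1$ and suppose $T_\eps\le n$. By Lemma~\ref{lem:loss}(b), a node with $r/2\le t(v)\le r$ and $e(v)\le\eps$ has been created. Hence $W_n\ge\exp(\mu r/2-\theta\eps)=e^{2\Delta}$. By~\eqref{eq:budget}, either $\Lambda_n\ge4j^2/s$ or $W_n\ge e^\Delta e^{\kappa\varphi\Lambda_n}$. The first event has probability at most $e^{-j}$ by~\eqref{eq:effort}. The second has probability at most $e^{-\Delta}\le e^{-\Psi}$ by Lemma~\ref{lem:weight}.
\end{proof}

\subsection{Complexity discussion}

The state dimension plays no part in Theorem~\ref{thm:main}, because the proof takes place in the space of control sequences. Pruning enters only through the factor $\sqrt{s/\eps}$. We will see that $s$ is constant when the planner prunes by cost alone, and is still of order $\eps$ when it knows the exact cost-to-go.

The constants do not depend on $r$, so the theorem also covers resolutions chosen as a function of $\eps$. For $m\ge3$ and $s=\Omega(\eps)$, it gives a bound larger than every polynomial in $1/\eps$ whenever $r/\eps^{1/3}\to\infty$. For finer resolutions we have the following weaker bound, which holds for every way of selecting nodes.

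\begin{proposition}\label{prop:any}
Suppose a planner obtains each extension by first choosing a source node, in any way, and then drawing afresh from $\nu$. On a curved problem, the expected number of draws until it finds an $\eps$-optimal solution is $\Omega(\eps^{-1-m/2})$.
\end{proposition}

\begin{proof}
Take the prefix given by Lemma~\ref{lem:loss}(b) with $r=r_0$. Its extensions that add loss more than $4\eps\tau/r_0$ have total duration at most $r_0/4$. The others therefore have total duration at least $r_0/4$, and by Lemma~\ref{lem:loss}(a) each satisfies
\[
a|u-\bar u|^2+\gamma\tau^2\le4\eps/r_0 .
\]
Each of them lasts $O(\sqrt\eps)$, so there are $\Omega(\eps^{-1/2})$ of them. Whatever its source, a draw ends by age $r_0$ and satisfies this inequality with conditional probability $O(\eps^{(m+1)/2})$. The expected number of such draws is thus at most $O(\eps^{(m+1)/2})$ times the expected number of all draws, and the claim follows.
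\end{proof}

For $m\ge3$ this already exceeds $\eps^{-2}\ln\ln\eps^{-1}$. No choice of grid, and no replacement of EST by a random-control RRT, attains that rate on a curved problem.

\section{Implementations and Examples}\label{sec:impl}

This section applies the theory to AO-EST, proves matching upper bounds, and works out two examples.

\subsection{The AO-EST implementation}

Algorithm~\ref{alg} formalizes the implementation described in~\cite[Sec.~IV-A]{HZ}. It uses finitely many fixed \emph{grids}. Each is a partition of a bounded state-cost space into cells, typically obtained from a low-dimensional projection. Let $M$ be the total number of cells. Let $N(z)$ be the number of tree nodes in the cell containing $z$, summed over the grids. The heuristic $H$ is admissible, meaning $0\le H\le V$, and $H=0$ gives pruning by cost alone. The experiments of~\cite{HZ} use $K=10$ candidates. We take $\eps$ small enough that the initial cost bound exceeds $C^*+\eps$. Then $\bar c>C^*+\eps$ at the start of every iteration $i\le T_\eps$.

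\begin{algorithm}[h]
\caption{AO-EST}\label{alg}
\begin{algorithmic}[1]
\State Start with the root $(x_I,0)$ and a cost bound $\bar c>C^*$.
\For{$i=1,2,\dots$}
\State Draw $K$ independent candidates $v\omega$: a uniform occupied cell, a uniform node $v$ in it, and $\omega\sim\nu$.
\State Call a candidate \emph{valid} if it stays in $F$ and its end point $z=(x,c)$ has $c+H(x)\le\bar c$.
\State Insert one valid candidate, if there is any, with probability proportional to $(N(z)+1)^{-2}$.
\State If it is a solution cheaper than $\bar c$, lower $\bar c$ to its cost, and delete the subtree of each node with $c+H(x)>\bar c$.
\EndFor
\end{algorithmic}
\end{algorithm}

The lower bounds use two assumptions about the start.
\begin{itemize}
\item[(A1)] There is $r\in(0,1]$ with $rL_{\max}\le C^*$ such that every trajectory of duration at most $r$ from the root stays in $F$, and stays in the root's cell in every grid.
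\item[(A2)] Every trajectory from the root of sufficiently small duration $t$ can be continued to a solution of cost $C^*+O(t)$.
\end{itemize}
Assumption (A1) holds if $x_I$ is interior to $F$ and the root is interior to each of its cells, relative to the half-space $c\ge0$. The condition on the cells holds almost surely for randomly shifted regular grids. Assumption (A2) holds if $V$ is Lipschitz near $x_I$. From here on, constants may depend on the problem, the grids and $K$, but not on $\eps$ or $n$.

Let $\pi_i$ be the probability, given the history, that a candidate in iteration $i$ has the root as its source. Let $\alpha_i$ be the probability that the first candidate is inserted, given the history and given that it is valid and ends in all of the root's cells.

\begin{lemma}\label{lem:est}
Assume (A1). Let $s\le r$ be such that all nodes of age at most $s$ satisfy $c+H(x)\le C^*+\eps$. Then AO-EST is $(r,s,K)$-uniform with $\lambda_i=\pi_i\alpha_i$. Moreover, the inequality in~\eqref{eq:U1} holds, regardless of age, whenever the parent and the children lie in all of the root's cells.
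\end{lemma}

\begin{proof}
Every tree node lying in all of the root's cells is the source of a candidate with the same probability $\pi_i$. Every valid candidate ending in those cells has the same weight. The other $K-1$ candidates are independent of it, so it is inserted with the same probability $\alpha_i$. A set $S$ of valid extensions of this kind therefore yields a child with probability exactly $K\pi_i\alpha_i\nu(S)$. Invalid extensions and deleted parents yield none. This proves~\eqref{eq:U1}. Up to iteration $T_\eps$, nodes of age at most $s$ are valid and have not been deleted, which proves~\eqref{eq:U2}.
\end{proof}

The proof works equally for any history-dependent distribution over cells, and for any weights that depend on a candidate only through the cells in which it ends. The next result therefore also holds for those variants.

\begin{corollary}\label{cor:main}
Consider a curved problem and fixed grids satisfying (A1). With probability tending to $1$ as $\eps\to0$, the following hold for AO-EST.
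\begin{enumerate}
\item[(a)] If $H=0$, then $\ln T_\eps=\Omega\big(\eps^{-1}f_m(1/\eps)\big)$.
\item[(b)] If (A2) holds, then $\ln T_\eps=\Omega\big(\eps^{-1/2}f_m(1/\eps)\big)$ for every admissible $H$. This remains true if the planner may discard its tree and restart from the root at times of its choosing.
\end{enumerate}
\end{corollary}

\begin{proof}
Reduce $r$ so that $r\le r_0$. Then $\Psi=\Theta(\eps^{-1/2}f_m(1/\eps))$, which tends to infinity. For (a), Lemma~\ref{lem:est} applies with $s=r$, and we take $j=\lfloor\Psi\sqrt{r/\eps}\rfloor$ in Theorem~\ref{thm:main}.

For (b), assumption (A2) gives $c+H(x)\le c+V(x)\le C^*+O(t)$ at age $t$. So Lemma~\ref{lem:est} applies with $s=\delta'\eps$ for a constant $\delta'\in(0,1]$. Take $j=\lfloor\Psi\sqrt{\delta'}\rfloor$. Given the history before it is started, each tree succeeds within its first $2^j-1$ iterations with probability at most $2e^{-j}$. Fewer than $2^j$ trees are used in the first $2^j-1$ iterations of the whole run. Hence $P(T_\eps<2^j)\le2(2/e)^j\to0$.
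\end{proof}

Part (b) includes the version of AO-EST that is analyzed in~\cite{HZ}, with the grid-based sampler in place of the ideal one: it starts a new tree after each improvement.

\subsection{A lower bound without curvature}

If the optimal control is constant, one long extension may cross the root's cell, and Theorem~\ref{thm:main} does not apply. We can still bound how often the root is tried. For this we must show that the competition in Step~5 seldom suppresses a candidate. We assume:
\begin{itemize}
\item[(A3)] One of the root's cells, $Q_0$, contains no reachable point of cost above $C^*/2$.
\end{itemize}

\begin{lemma}\label{lem:accept}
Assume $H=0$ and (A3), and let $\xi\ge1$. Each iteration $i\le T_\eps$ can be labeled \emph{$\xi$-blocked} or \emph{$\xi$-clear}, on the basis of its history, so that:
\begin{enumerate}
\item[(a)] the expected number of $\xi$-blocked iterations is $O(\xi)$;
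\item[(b)] in a $\xi$-clear iteration, a given valid candidate ending at $z$ is inserted with probability at least $\delta_1\min\{1,\xi/(N(z)+1)\}^2$.
\end{enumerate}
Neither $\delta_1>0$ nor the constant in (a) depends on $\xi$.
\end{lemma}

\begin{proof}
A candidate has cost at most $C^*$ with probability at least $\beta=\min\{1,C^*/(2L_{\max})\}/M$, since it suffices to draw $Q_0$ and a short duration. Call a candidate \emph{sparse} if it is valid, has cost at most $C^*$, and has $N(z)<\xi$. Label an iteration blocked if a candidate is sparse with conditional probability above $\beta/2$.

Nodes of cost at most $C^*$ are never deleted. Each cell of the first grid can therefore receive at most $\lceil\xi\rceil$ sparse candidates. In a blocked iteration, all $K$ candidates are sparse with probability at least $(\beta/2)^K$, and then one of them is inserted. The expected number of blocked iterations is thus at most $M\lceil\xi\rceil(2/\beta)^K$.

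In a clear iteration, each competing candidate has probability at least $\beta/2$ of being invalid or having weight at most $\xi^{-2}$. This gives (b) with $\delta_1=(\beta/2)^{K-1}/K$.
\end{proof}

\begin{theorem}\label{thm:root}
Consider any problem, and AO-EST with one grid and $H=0$, under (A1) and (A3). Suppose the first extension of every $\eps$-optimal solution lies in a set of $\nu$-measure $p_\eps$. Then for all $n\ge2$,
\[
P(T_\eps\le n)=O(p_\eps\ln^2n).
\]
\end{theorem}

\begin{proof}
Success requires a candidate that extends the root by a member of that set. Hence
\[
P(T_\eps\le n)\le Kp_\eps\,E\sum_{i\le\min(n,T_\eps)}\pi_i .
\]
Let $N_i\le n$ be the number of nodes in $Q_0$ before iteration $i$, so that $\pi_i\le1/N_i$. For $0\le l\le\log_2n$, consider the iterations with $2^l\le N_i<2^{l+1}$, and apply Lemma~\ref{lem:accept} with $\xi=2^l$. The blocked ones contribute $O(2^l)\cdot2^{-l}=O(1)$ to the expected sum. The clear ones have $\alpha_i\ge\delta_1/4$, and so $\pi_i\le4\lambda_i/\delta_1$. The expected sum is therefore $O(\ln n+E\Lambda_n)$. By Lemma~\ref{lem:est} with $s=r$ and by~\eqref{eq:effort}, this is $O(\ln^2n)$.
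\end{proof}

\subsection{Matching upper bounds}

The upper bounds use two further assumptions.
\begin{itemize}
\item[(A4)] $L\ge L_{\min}>0$, and for some $h\in(0,C^*/2]$, all reachable points of cost below $h$ lie in all of the root's cells. One of these cells, $Q_0$, contains no other reachable point.
\item[(A5)] There is $A\ge1$ such that, for every small $\eps$, there are $k\le A\eps^{-1/2}$ sets of extensions $S_1,\dots,S_k$ with $\nu(S_l)\ge\eps^A$ and the following property: $v\omega_1\cdots\omega_k$ is an $\eps$-optimal solution whenever $t(v)\le\eps/A$ and $\omega_l\in S_l$ for all $l$.
\end{itemize}
Assumption (A4) ensures that $Q_0$ is never re-entered, and it implies (A3). Assumption (A5) implies (A2).

\begin{theorem}\label{thm:upper}
Assume (A5).
\begin{enumerate}
\item[(a)] If $H=0$ and (A1) and (A4) hold, then AO-EST has $\ln T_\eps=O(\eps^{-1}\ln\eps^{-1})$ with probability tending to $1$ as $\eps\to0$.
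\item[(b)] For any admissible $H$, AO-EST restarted every $k$ iterations has $\ln E\,T_\eps=O(\eps^{-1/2}\ln\eps^{-1})$.
\end{enumerate}
\end{theorem}

\begin{proof}
A prefix of an $\eps$-optimal solution has $c+H(x)\le C^*+\eps$. Until the planner halts, such a node is therefore valid and is not deleted.

For (b), a tree has at most $k$ nodes before each of its iterations. In its $l$th iteration, all $K$ candidates extend the newest node by a member of $S_l$ with probability at least $(\eps^A/(Mk))^K$. Each tree thus succeeds with probability at least $(\eps^A/(Mk))^{Kk}$, which gives the claim.

For (a), let $n=\lceil\exp(A_2\eps^{-1}\ln\eps^{-1})\rceil$, with a constant $A_2\ge1$ to be chosen. Divide the first $(k+1)n$ iterations into phases $0,\dots,k$ of length $n$. Before each of these iterations the tree has at most $(k+1)n$ nodes, so $N(z)+1=O(n\eps^{-1/2})$. Apply Lemma~\ref{lem:accept} with $\xi=\eps n$. In a clear iteration, every valid candidate is then inserted with probability at least $\delta_2\eps^3$, for a constant $\delta_2>0$.

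Let $\mathcal E$ be the event that $T_\eps>(k+1)n$ and at most $n/2$ of these iterations are blocked. By Markov's inequality,
\[
P\big(T_\eps>(k+1)n\big)\le P(\mathcal E)+O(\eps).
\]
On $\mathcal E$, every phase has at least $n/2$ clear iterations. We show in three steps that $P(\mathcal E)\to0$.

\emph{Step 1: phase 0 has large effort.} Let $\mathcal N$ be the set of collision-free nodes of cost below $h$. These are exactly the possible nodes of $Q_0$, and their ages are at most $R=h/L_{\min}$. By (A4) and Lemma~\ref{lem:est}, Lemma~\ref{lem:weight} applies to $\mathcal N$ with
\[
w(v)=e^{-\theta t(v)},\qquad\theta=\frac{\ln n}{4R},\qquad\varphi=1/\theta .
\]
Note that $w\ge n^{-1/4}$ on $\mathcal N$. Outside an event of probability $n^{-1/8}$, we have $W_n<n^{1/8}e^{K\Lambda_n/\theta}$.

Suppose that this inequality and $\mathcal E$ hold, and that $\Lambda_n\le(\ln n)^2/(32KR)$. Then $W_n<n^{1/4}$, so $Q_0$ holds fewer than $\sqrt n$ nodes throughout phase 0. Hence $\pi_i\ge1/(M\sqrt n)$ in that phase, and its clear iterations alone give $\Lambda_n\ge\delta_2\eps^3\sqrt n/(2M)$. For small $\eps$ this contradicts the supposed bound on $\Lambda_n$. So on $\mathcal E$, outside an event of probability $n^{-1/8}$,
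\begin{equation}\label{eq:large}
\Lambda_n>\frac{(\ln n)^2}{32KR}.
\end{equation}

\emph{Step 2: phase 0 creates many near-copies of the root.} Let $s'=\eps/A$ and
\[
j=\Big\lfloor\sqrt{s'/(128KR)}\,\ln n\Big\rfloor .
\]
Then~\eqref{eq:large} implies $\Lambda_n\ge4j^2/s'$. By Lemma~\ref{lem:growth}, the probability that this holds while $\sigma>n$ is at most $e^{-j}$. Outside this further event, phase 0 ends with at least $2^j$ nodes of age at most $\eps/A$. Call these nodes generation $0$.

\emph{Step 3: one of the copies is extended to a solution.} Let generation $l$ consist of the nodes $v\omega$ created in phase $l$, with $v$ in generation $l-1$ and $\omega\in S_l$. Put $q=\eps^{A+4}$. Since $k\le A\eps^{-1/2}$ and $j=\Theta(A_2\eps^{-1/2}\ln\eps^{-1})$, we can fix $A_2$ so that $2^jq^k\ge1/\eps$.

Suppose generation $l-1$ has at least $Z=2^jq^{l-1}$ members. For small $\eps$, each clear iteration of phase $l$ adds a member to generation $l$ with conditional probability at least
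\[
\frac{Z}{M(k+1)n}\cdot\eps^A\cdot\delta_2\eps^3\ge\frac{4qZ}{n}.
\]
During phase $l$, let $\Pi$ be the running sum of the conditional probabilities of adding a member, and let $Y$ be the number added. Then $\exp((1-e^{-1})\Pi-Y)$ is a supermartingale, and on $\mathcal E$ the phase ends with $\Pi\ge2qZ$. By Markov's inequality, the probability that it ends with $\Pi\ge2qZ$ and $Y<qZ$ is at most $e^{-qZ/4}\le e^{-1/(4\eps)}$.

On $\mathcal E$, if none of these exceptional events occurs, generation $k$ is nonempty. Its members are $\eps$-optimal solutions, which contradicts $\mathcal E$. Therefore $P(\mathcal E)\le n^{-1/8}+e^{-j}+ke^{-1/(4\eps)}\to0$.
\end{proof}

Step 2 suggests why keeping the tree is so costly. The $n$ iterations supply only about $n^{\Theta(\sqrt\eps)}$ usable copies of the root, whereas restarting supplies an exact copy every $k$ iterations.

\subsection{Example problems}

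\textbf{Linear-quadratic.} The state is $(x_0,x_1,\dots,x_m)\in F=[0,2]\times[-2,2]^m$, starting at the origin. The dynamics are $x_0'=1$ and $x_i'=u_i$, with $U=[-1,1]^m$. The goal is $x_0\ge1$, and the costs are $L=4+|u|^2+x_1$ and $\Phi=0$. Thus $2\le L\le m+6$.

We have $\int_0^1x_1\,dt=\int_0^1(1-t)u_1\,dt$. Completing the square shows that a solution of duration $t_f\ge1$ has cost
\begin{equation}\label{eq:lq}
C(y)=\frac{47}{12}+\int_0^1|u-u^*|^2\,dt+\int_1^{t_f}L\,dt,\qquad u^*(t)=\Big(\frac{t-1}{2},0,\dots,0\Big).
\end{equation}
So $C^*=47/12$, and the problem is curved with $a=r_0=1$ and $b=1/2$.

To check (A5), let $k=\lceil\eps^{-1/2}\rceil$, let $\delta_3\le1/2$ be a small constant, and put
\[
S_l=\big\{(u,\tau):\ |u-u^*(l/k)|\le\sqrt\eps/4,\ \ 1/k\le\tau\le(1+\delta_3\eps)/k\big\}.
\]
These sets have measure $\Theta(\eps^{(m+3)/2})$. After a prefix of age at most $\delta_3\eps$, the $l$th extension is applied at times within $\sqrt\eps$ of $l/k$. On it we have $|u-u^*(t)|\le3\sqrt\eps/4$, so these extensions add at most $9\eps/16$ to the first integral in~\eqref{eq:lq}. The total duration lies in $[1,1+2\delta_3\eps]$. The prefix and the second integral therefore add $O(\delta_3\eps)$, and the solution is $\eps$-optimal if $\delta_3$ is small enough in terms of $m$.

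For the grids, take any coordinate projections, at least one of which includes the cost. All triples of coordinates are one choice. Use cells of side $h\le1$, with the root's cells spanning $[-h/2,h/2)$ in each state coordinate and $[0,h)$ in cost. A node of cost below $h$ has age below $h/2$, so it lies in all of the root's cells. This gives (A4), and also (A1) with $r=h/(2m+12)$. Corollary~\ref{cor:main} and Theorem~\ref{thm:upper} now combine.

\begin{corollary}\label{cor:tight}
For this problem and these grids, let $m\ge3$ and let $K\ge1$ be fixed. With probability tending to $1$ as $\eps\to0$, AO-EST with $H=0$ has
\[
\ln T_\eps=\Theta(\eps^{-1}\ln\eps^{-1}).
\]
When restarted every $\lceil\eps^{-1/2}\rceil$ iterations, it has
\[
\ln T_\eps=\Theta(\eps^{-1/2}\ln\eps^{-1}),
\]
and no admissible heuristic or restart rule improves this order.
\end{corollary}

For comparison, a blind sequence of $k$ independent extensions is $\eps$-optimal with probability at least $\eps^{Ak}$. Random shooting therefore takes $\exp(O(\eps^{-1/2}\ln\eps^{-1}))$ expected time on this problem. The time taken by single-tree AO-EST with $H=0$ exceeds every fixed power of that. Supplying the exact cost-to-go can at best bring its exponent down to the order of random shooting.

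\textbf{Empty square.} Let $F=[0,1]^2$, let $y'=u$ with $U$ a disc centered at $0$, and let the cost be path length. The goal is a disc with center $x_G\in F$. State-cost space is three-dimensional, so the parameters of~\cite{HZ} give a single grid. Suppose $x_I$ is interior to $F$, the root is interior to its cell, and that cell has diameter at most $C^*/2$. Then (A1) and (A3) hold.

Suppose the first extension has length $d=\tau|u|$ and makes an angle $\psi\in[-\pi,\pi]$ with $x_G-x_I$. It reduces the distance to $x_G$ by at most $d\cos\psi$. Any solution that begins with it therefore has suboptimality at least $d(1-\cos\psi)\ge2d\psi^2/\pi^2$. Under $\nu$, the angle is uniform and independent of $d$, and $E[d^{-1/2}]$ is finite. So we may take $p_\eps\le\sqrt{\eps/2}\;E[d^{-1/2}]$. With $H=0$, Theorem~\ref{thm:root} gives
\[
P(T_\eps\le n)=O(\sqrt\eps\,\ln^2n).
\]
The median of $T_\eps$, and hence its expectation, is $\exp(\Omega(\eps^{-1/4}))$.

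\section{Conclusion}

This paper shows that the polynomial rate derived for AO-EST under ideal sampling does not carry over to its fixed-grid implementation. On curved problems the running time is exponential in a power of $1/\eps$, under mild conditions at the start, whatever admissible heuristic, restart rule, or distribution over cells is used. For three or more inputs, a linear-quadratic example shows that both lower bounds have the right order in the exponent. The results are asymptotic, with constants that depend on the grids, so they are compatible with good performance at moderate accuracy. They indicate that high accuracy requires either refining the cells with $\eps$ or discriminating among the nodes within a cell.

Three questions remain open. Our upper and lower bounds do not match for one or two inputs. For very fine grids on low-dimensional projections, we have only the polynomial bound of Proposition~\ref{prop:any}. Finally, we have not shown that EST is uniform in the sense of Definition~\ref{def:lu} when it counts neighbors in a ball around each node instead of using cells.

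\end{document}
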